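\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem*{Notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ot}{\overline{\tau}}
\newcommand{\ut}{\underline{\tau}}

\title{Robustness of Reaction-Diffusion Predictor Feedback to Small Stochastic Delay Perturbations: A Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Guan, Qi and Diagne on a reaction-diffusion equation whose boundary input is delayed by a finite-state Markov process. The theorem asserts that the backstepping predictor for a nominal delay gives mean-square exponential stability, with the nominal actuator state measured in $H^2$, when the expected squared delay mismatch is small. We show that this is false as printed, and we give a short proof of a corrected statement for compatible initial data. The proof reduces the closed loop to one forced heat equation and applies an energy inequality and Gronwall's lemma on each sample path. If the mismatch condition holds for every initial mode, the $L^2$ norm of the plant and the $H^1$ norms of all actuator states decay exponentially, almost surely and in mean square. So does the $H^2$ term, once an explicit response to the jumps is subtracted. The threshold does not depend on the transition rates. If the condition holds for one initial mode only, the same is true with a threshold that depends on the transition probabilities. Two counterexamples show that changes are needed: the $H^2$ norm can be infinite for arbitrarily small mismatch, and for one initial mode an upper bound on the rates does not determine a threshold.
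\end{abstract}

\section{Introduction}

\subsection{Predictor feedback for parabolic PDEs}
A delay in the actuation path can destroy the stability provided by a boundary controller. Krstic \cite{Krstic} compensated a known constant delay for an unstable reaction-diffusion equation by adding a second backstepping transformation to the delay-free one of \cite{SK}. The resulting law applies the delay-free gain to a prediction of the state, as in Artstein's reduction \cite{Artstein}; see Sano \cite{Sano} for predictor forms of backstepping laws for parabolic systems. For predictors built on finitely many modes, Lhachemi, Prieur and Shorten \cite{LPS1,LPS2} proved robustness to small time-varying delay errors. The law of \cite{Krstic} involves infinitely many modes and has a singular kernel.

\subsection{Uncertain and random delays}
For linear ODEs, Karafyllis and Krstic \cite{KK} proved robustness to small measurable delay errors. Bekiaris-Liberis and Krstic \cite{BK} obtained decay estimates whose exponent contains a time integral of the error and its rate. Kong and Bresch-Pietri represented a Markov delay by one transport equation per mode, and studied a uniform \cite{KB1} and an averaged \cite{KB2} smallness condition. Guan, Qi and Diagne \cite{GQD} carried the averaged approach over to the controller of \cite{Krstic}. Their Theorem~2 is our subject, and we know of no other proof or correction of it. For hyperbolic systems with Markov coefficients and a constant delay, Zhang, Cao, Yu and Liu \cite{ZCYL} recently deduced mean-square stability from a pathwise estimate under a uniform mismatch bound.

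\subsection{Contributions}
We do not prove \cite[Theorem~2]{GQD} as printed, because it is false (Propositions~\ref{cex1} and~\ref{cex2}). We prove it for the same plant, controller and delay processes, with three changes.
\begin{enumerate}
\item The initial data must satisfy the actuator boundary condition at $t=0$. Otherwise the actuator state is not even in $H^1$.
\item An explicit jump response is subtracted inside the $H^2$ term. The other three terms of the functional are unchanged. Without the subtraction, we prove mean-square decay of the second derivative as a measure.
\item Either the mismatch condition holds for every initial mode, or the threshold depends on the transition probabilities. For one initial mode and a threshold independent of the chain, we prove decay of the geometric mean.
\end{enumerate}

The simplification comes from applying the delay-free transformation to the predicted state. This gives a heat equation with homogeneous boundary conditions, in which the delay error is a distributed source. Its energy inequality bounds the derivative of the input, which in turn bounds the delay error. The second transformation of \cite{GQD}, its kernel estimates, the norm equivalence, the mode-dependent functional and Dynkin's formula are not needed, and no lemma of \cite{GQD} is used. The predicted state comes from \cite{Artstein}, the treatment of the delay error as a small feedback term from \cite{KK,LPS2}, and the form of the Gronwall bound from \cite{BK}. Arguing path by path is also the approach of \cite{ZCYL}.

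Section~\ref{s2} describes the closed loop. Section~\ref{s3} proves well-posedness and derives the heat equation. Section~\ref{s4} proves stability, Section~\ref{s5} gives the counterexamples, and Section~\ref{s6} concludes.

\begin{Notation}
The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a function $\phi$ on $(0,1)$ and $n\ge1$, write $\phi_n=\int_0^1\phi(x)\sin(n\pi x)\,dx$, so that $\langle\phi,\psi\rangle=2\sum_n\phi_n\psi_n$. Put
\[
\mu_n=n^2\pi^2-\lambda,\qquad b_n=(-1)^{n+1}n\pi .
\]
If $\phi\in H^2$ and $\phi(0)=0$, integration by parts gives
\begin{equation}\label{green}
(\phi''+\lambda\phi)_n=-\mu_n\phi_n+b_n\phi(1),\qquad\text{and hence}\quad b_n\phi_n\to\phi(1).
\end{equation}
The letter $C$ denotes constants that depend only on the parameters $\lambda,\tau_0,\ut,\ot,r$ introduced below. We often use
\begin{equation}\label{int}
\int_0^{\tau_0}\bigl(e^{-\mu_ns}+e^{-2\mu_ns}\bigr)ds\le Cn^{-2}.
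\end{equation}
\end{Notation}

\section{Backstepping Boundary Control}\label{s2}

\subsection{Problem statement}
Let $\lambda>0$ and $0<\ut\le\tau_0\le\ot$. The delay $\tau(t)$ is a right-continuous Markov process with modes $\tau_1,\dots,\tau_r\in[\ut,\ot]$, transition probabilities $P_{ij}(s,t)$ and rates $q_{ij}(t)$.

\begin{Assumption}\label{rates}
There is $q^\star>0$ with $|q_{ij}(t)|\le q^\star$ for all $i,j,t$.
\end{Assumption}

This is assumed throughout. Let $t_1<t_2<\cdots$ be the jump times, and put $t_0=0$. The number $N(t)$ of jumps up to time $t$ is stochastically dominated by a Poisson variable of mean $q^\star t$. We discard the null set of paths on which it is not always finite.

The cascade of \cite{GQD}, which models the boundary input $U(t-\tau(t))$, is
\begin{align}
&u_t=u_{xx}+\lambda u, && u(0,t)=0,\quad u(1,t)=\hat v(0,t)+d(t),\label{plant}\\
&\tau_0\hat v_t=\hat v_x, && \hat v(1,t)=U(t),\label{hatv}\\
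&\tau_i\partial_t\tilde v_i=\partial_x\tilde v_i-\tfrac{\tau_i-\tau_0}{\tau_0}\hat v_x, && \tilde v_i(1,t)=0,\quad i=1,\dots,r,\label{tildev}
\end{align}
where $d(t)=\tilde v_i(0,t)$ when $\tau(t)=\tau_i$. The initial data are $(u_0,\hat v_0,\tilde{\bm v}_0)$. The sum $\hat v+\tilde v_i$ is transported at speed $1/\tau_i$, so \eqref{hatv}--\eqref{tildev} mean that
\begin{equation}\label{char}
\hat v(x,t)=U(t+\tau_0(x-1)),\qquad (\hat v+\tilde v_i)(x,t)=U_i(t+\tau_i(x-1)).
\end{equation}
Here $U_i=U$ on $[0,\infty)$. At negative times, $U$ and $U_i$ are defined by \eqref{char} at $t=0$, and these histories need not agree. Thus
\begin{equation}\label{d}
d(t)=U_i(t-\tau_i)-U(t-\tau_0)\quad\text{when }\tau(t)=\tau_i .
\end{equation}
We understand \eqref{plant} in the usual weak sense: $u\in C([0,\infty);L^2)$, and each $u_n$ is locally absolutely continuous with
\begin{equation}\label{modes}
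\dot u_n=-\mu_nu_n+b_n\bigl(U(t-\tau_0)+d(t)\bigr).
\end{equation}

Let $\E_i$ denote expectation given $\tau(0)=\tau_i$. The mismatch condition for the initial mode $\tau_i$ is
\begin{equation}\label{A}
\E_i|\tau(t)-\tau_0|^2\le\varepsilon\qquad\text{for all }t\ge0 .
\end{equation}
Define
\[
V(t)=\|u\|^2+\|\hat v\|_{H^1}^2+\|\tilde{\bm v}\|_{H^1}^2,\qquad V_1(t)=V(t)+\|\hat v_x\|_{H^1}^2 .
\]
Theorem~2 of \cite{GQD} asserts that, under the controller below, \eqref{A} implies $\E_iV_1(t)\le\alpha V_1(0)e^{-\beta t}$ for some $\alpha,\beta>0$. Its threshold $\varepsilon$ depends on $\lambda$ and $q^\star$ and, in the proof, also on $\tau_0,\ut,\ot,r$. The statement can be read as requiring \eqref{A} for every initial mode or for one. We treat both readings.

\subsection{Backstepping transformation and controller}
Let
\[
(T\phi)(x)=\phi(x)-\int_0^xp(x,y)\phi(y)\,dy,\qquad
p(x,y)=-\lambda y\,\frac{I_1\bigl(\sqrt{\lambda(x^2-y^2)}\bigr)}{\sqrt{\lambda(x^2-y^2)}} .
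\]
We use the following classical facts about this delay-free transformation \cite{SK}, \cite[Chapter~4]{KS}. The kernel is smooth and satisfies $p_{xx}-p_{yy}=\lambda p$, $p(x,0)=0$ and $p(x,x)=-\lambda x/2$. Consequently
\begin{equation}\label{inter}
(T\phi)''=T(\phi''+\lambda\phi)\qquad\text{if }\phi\in H^2,\ \phi(0)=0 .
\end{equation}
The inverse is also a Volterra transformation with a smooth kernel, so $T$ and $T^{-1}$ are bounded on $L^2$, $H^1$ and $H^2$. At the endpoint,
\begin{equation}\label{K}
(T^{-1}\psi)(1)=\psi(1)+\langle K,\psi\rangle,\qquad
K(y)=-\lambda y\,\frac{J_1\bigl(\sqrt{\lambda(1-y^2)}\bigr)}{\sqrt{\lambda(1-y^2)}} .
\end{equation}
Here $J_1$ and $I_1$ are the Bessel and modified Bessel functions of order one.

Put $p_{1n}=2\int_0^1p(1,y)\sin(n\pi y)\,dy$. The controller of \cite{Krstic,GQD} is\footnote{This is the law obtained by setting $x=1$ in \cite[(30)]{GQD}, where $k(x,y)=\kappa(\tau_0(x-y))$. The rewritten form \cite[(52)]{GQD} retains a factor $\tau_0$ that the change of variable removes.}
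\begin{equation}\label{law}
U(t)=\sum_np_{1n}e^{-\mu_n\tau_0}u_n(t)+\int_0^{\tau_0}\kappa(s)U(t-s)\,ds,\qquad
\kappa(s)=\sum_np_{1n}b_ne^{-\mu_ns}.
\end{equation}
By \eqref{green}, $p_{1n}b_n\to-\lambda$. By \eqref{int}, the series for $\kappa$ therefore converges in $L^1(0,\tau_0)$. So \eqref{law} says that $U(t)=\langle p(1,\cdot),P(t)\rangle$, where the predicted state $P(t)\in L^2$ has coefficients
\begin{equation}\label{P}
P_n(t)=e^{-\mu_n\tau_0}u_n(t)+b_n\int_{t-\tau_0}^te^{-\mu_n(t-s)}U(s)\,ds .
\end{equation}

We call the initial data \emph{compatible} if they lie in $L^2\times H^2\times(H^1)^r$ and
\begin{equation}\label{compat}
\tilde{\bm v}_0(1)=\bm 0,\qquad \hat v_0(1)=\langle p(1,\cdot),P(0)\rangle .
\end{equation}
These are the boundary conditions in \eqref{hatv}--\eqref{tildev} at $t=0$. The second is not listed in \cite[Theorem~2]{GQD}, but without it $\hat v(\cdot,t)$ is discontinuous for $0<t<\tau_0$.

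Finally, for $s>0$ let $g^s(y)=2\sum_nb_ne^{-\mu_ns}\sin(n\pi y)$, and put
\[
g=g^{\tau_0},\qquad f=Tg .
\]
These functions are smooth. We have $g^s=-\partial_x\Gamma_s(1,\cdot)$, where $\Gamma_s(x,y)=2\sum_ne^{-\mu_ns}\sin(n\pi x)\sin(n\pi y)$ is $e^{\lambda s}$ times the Dirichlet heat kernel. This kernel is nonnegative and vanishes at $x=1$, so $g^s\ge0$. Also $g^s\not\equiv0$, and $p(1,y)<0$ for $y>0$. Together with $g(1)=0$ and \eqref{K}, this gives
\begin{equation}\label{sign}
\kappa(s)=\langle p(1,\cdot),g^s\rangle<0,\qquad \langle K,f\rangle=-f(1)=\kappa(\tau_0).
\end{equation}

\section{Well-posedness}\label{s3}

We begin with the energy inequality and the regularity of the initial prediction.

\begin{Lemma}\label{energy}
Let $W^0\in H_0^1$ and $a\in L^2(0,t_*)$. The problem
\[
W_t=W_{xx}+a(t)f,\qquad W(0,t)=W(1,t)=0,\qquad W(\cdot,0)=W^0
\]
has a unique solution in $H^1(0,t_*;L^2)\cap L^2(0,t_*;H^2\cap H^1_0)$. For $t\le t_*$,
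\[
e^{\pi^2t}\|W_x(t)\|^2+\int_0^te^{\pi^2s}\|W_t(s)\|^2ds\le\|W^0_x\|^2+\|f\|^2\int_0^te^{\pi^2s}a(s)^2ds .
\]
\end{Lemma}

\begin{proof}
Existence and uniqueness are standard \cite[Section~7.1]{Evans}. For almost every $t$,
\[
\frac{d}{dt}\|W_x\|^2=-2\langle W_{xx},W_t\rangle=\|f\|^2a^2-\|W_{xx}\|^2-\|W_t\|^2 .
\]
Use $\|W_{xx}\|\ge\pi\|W_x\|$, multiply by $e^{\pi^2t}$ and integrate.
\end{proof}

\begin{Lemma}\label{initial}
For compatible data, $P^0=P(0)$ lies in $H^2$ and $R=P^0_{xx}+\lambda P^0$ lies in $H^1$. Both vanish at $x=0$, and
\[
P^0(1)=\hat v_0(1),\qquad R(1)=\dot U(0^-),\qquad \|P^0\|_{H^1}^2\le CV(0),\qquad \|R\|_{H^1}^2\le CV_1(0).
\]
\end{Lemma}

\begin{proof}
Consider any $\phi$ with coefficients
\[
\phi_n=a_n+b_n\int_{-\tau_0}^0e^{\mu_ns}\psi(s)\,ds,\qquad M=\sup_nn^2|a_n|+\|\psi\|_{H^1(-\tau_0,0)}<\infty .
\]
Then $|\phi_n|\le CM/n$ by \eqref{int}. Integration by parts gives
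\begin{equation}\label{parts}
-\mu_n\phi_n+b_n\psi(0)=\bigl[g_n\psi(-\tau_0)-\mu_na_n\bigr]+b_n\int_{-\tau_0}^0e^{\mu_ns}\dot\psi(s)\,ds .
\end{equation}
The right side is bounded by $CM$, by Cauchy--Schwarz and \eqref{int}. The function $x$ has coefficients $b_n/(n\pi)^2$, so those of $\phi-x\psi(0)$ are bounded by $CM/n^2$. Hence $\phi-x\psi(0)\in H_0^1$ and $\|\phi\|_{H^1}\le CM$.

Apply this to $P^0$, with $a_n=e^{-\mu_n\tau_0}u_n(0)$ and $\psi=U$. The right side of \eqref{parts} then has the same form, with $\psi=\dot U$. It therefore defines a function $R\in H^1$ with the stated boundary values and bound. Finally, $n^2\pi^2(P^0-x\hat v_0(1))_n=\lambda P^0_n-R_n$ is square summable. So $P^0\in H^2$, and \eqref{green} shows that $R=P^0_{xx}+\lambda P^0$.
\end{proof}

\begin{theorem}\label{wp}
For compatible data and each path of the delay, the closed loop \eqref{plant}--\eqref{tildev}, \eqref{law} has a unique solution with continuous $U$. The functions $U$ and $U_i$ are locally $H^1$. The function $W=TP$ solves, in the sense of Lemma~\ref{energy},
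\begin{equation}\label{target}
W_t=W_{xx}+d(t)f,\qquad W(0,t)=W(1,t)=0,\qquad U(t)=\langle K,W(t)\rangle .
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{initial} and \eqref{compat} give $W^0=TP^0\in H_0^1$, and \eqref{K} gives $\langle K,W^0\rangle=\hat v_0(1)$. By \eqref{d}, $d(t)$ involves only the histories and the input up to time $t-\ut$. So Lemma~\ref{energy} solves \eqref{d}, \eqref{target} in steps of length $\ut$, and the resulting $U$ and $U_i$ are locally $H^1$. Define $u$ by \eqref{modes}. On bounded time intervals, $|u_n(t)|$ is at most a constant times $|u_n(0)|+1/n$, so $u$ is continuous in $L^2$.

Put $Q=T^{-1}W$. By \eqref{inter}, \eqref{K} and $W(1,t)=0$,
\[
Q_t=Q_{xx}+\lambda Q+d(t)g,\qquad Q(0,t)=0,\qquad Q(1,t)=U(t)=\langle p(1,\cdot),Q(t)\rangle .
\]
Thus $\dot Q_n=-\mu_nQ_n+b_nU+g_nd$ by \eqref{green}. Differentiating \eqref{P} shows that $P_n$ solves the same equation, with the same initial value. Hence $P=Q$, and \eqref{law} holds.

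For uniqueness, fix $\rho\in(0,\ut]$ with $\int_0^\rho|\kappa|<1$. Two solutions that agree up to time $t_*$ have the same $u$ up to $t_*+\rho$. By \eqref{law}, the maximum difference of their inputs on $[t_*,t_*+\rho]$ is at most $\int_0^\rho|\kappa|$ times itself, so it is zero.
\end{proof}

\section{Stability Analysis}\label{s4}

We first define the jump response. Let
\[
\ell(t)=2\sum_nK_nf_ne^{-n^2\pi^2t}\quad(t\ge0),\qquad \ell(t)=0\quad(t<0).
\]
The coefficients are absolutely summable by Cauchy--Schwarz, and $\ell(0)=\kappa(\tau_0)\ne0$ by \eqref{sign}. Put
\[
\xi_0=d(0)+\frac{(TR)(1)}{f(1)},\qquad \xi_j=d(t_j)-d(t_j^-)\quad(j\ge1),\qquad S(t)=\sum_{j\ge0}\xi_j\,\ell(t-t_j).
\]
We will see that $\dot U$ jumps by $\kappa(\tau_0)\xi_j$ at $t_j$. In particular, $\xi_0=0$ is the first-order compatibility condition, which we do not assume. The corrected functional is
\[
V_\sigma(t)=V(t)+\|\hat v_x-\sigma\|_{H^1}^2,\qquad \sigma(x,t)=\tau_0S(t+\tau_0(x-1)).
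\]
It equals $V_1$ at $t=0$, and for as long as $\dot U$ has not jumped. We write $\TV$ for total variation on $(0,1)$, so that $\TV(\hat v_x)$ is the norm of $\hat v_{xx}$ as a measure.

\begin{theorem}\label{main}
Consider the closed loop \eqref{plant}--\eqref{tildev}, \eqref{law} under Assumption~\ref{rates}, and put
\[
c=\|K\|^2\|f\|^2e^{\pi^2\ot},\qquad \beta=\pi^2/2,\qquad \varepsilon=(\beta/c)^2 .
\]
There is $\alpha$, depending only on $\lambda,\tau_0,\ut,\ot,r$, such that the following hold for all compatible data and all $t\ge0$.
\begin{enumerate}
\item[(a)] If \eqref{A} holds for every initial mode, then $V_\sigma(t)\le\alpha V_1(0)e^{-\beta t}$ almost surely. Moreover, for every $i$,
\[
\E_iV_\sigma(t)\le\alpha V_1(0)e^{-\beta t},\qquad
\E_i\bigl[\TV(\hat v_x(\cdot,t))^2\bigr]\le\alpha(1+q^\star t)^2V_1(0)e^{-\beta t}.
\]
\item[(b)] Fix $i$, and let $m$ be the smallest nonzero number among $\sup_tP_{ij}(0,t)$, $j=1,\dots,r$. If \eqref{A} holds for this $i$ with $m\varepsilon$ in place of $\varepsilon$, then the conclusions of (a) hold for the chain started at $\tau_i$.
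\item[(c)] If \eqref{A} holds for one $i$, then $\exp\bigl(\E_i\log V_\sigma(t)\bigr)\le\alpha V_1(0)e^{-\beta t}$.
\end{enumerate}
\end{theorem}

The theorem follows from two estimates that hold for compatible data on every path, with no smallness assumption. Both involve the nondecreasing function
\[
G(t)=V(0)+\|W^0_x\|^2+\|f\|^2\int_0^te^{\pi^2s}d(s)^2ds .
\]

\begin{Proposition}\label{first}
We have $V(t)+d(t)^2\le Ce^{-\pi^2t}G(t)$ and
\[
G(t)\le CV(0)\exp\Bigl(c\int_0^t|\tau(s)-\tau_0|\,ds\Bigr).
\]
\end{Proposition}

\begin{proof}
Lemma~\ref{energy}, applied to \eqref{target}, gives
\begin{equation}\label{e1}
\|W_x(t)\|^2\le e^{-\pi^2t}G(t),\qquad \int_0^te^{\pi^2s}\dot U^2ds\le\|K\|^2G(t).
\end{equation}
Using Poincar\'e's inequality and adding the histories, we get
\begin{equation}\label{e2}
e^{\pi^2t}U(t)^2+\int_{-\tau_0}^te^{\pi^2s}\dot U^2ds+\sum_{i=1}^r\int_{-\tau_i}^te^{\pi^2s}\dot U_i^2ds\le CG(t).
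\end{equation}
By \eqref{char}, this bounds the actuator states in $H^1$, and hence their values at $x=0$:
\begin{equation}\label{e3}
\|\hat v\|_{H^1}^2+\|\tilde{\bm v}\|_{H^1}^2+\hat v(0,t)^2+d(t)^2\le Ce^{-\pi^2t}G(t).
\end{equation}
For $t\ge\ot$ we have $d(t)=U(t-\tau(t))-U(t-\tau_0)$. Cauchy--Schwarz and \eqref{e1} then give the sharper bound
\[
d(t)^2\le|\tau(t)-\tau_0|\int_{t-\ot}^t\dot U^2ds\le|\tau(t)-\tau_0|\,\|K\|^2e^{\pi^2(\ot-t)}G(t).
\]
Since $\dot G=\|f\|^2e^{\pi^2t}d^2$, we obtain $\dot G\le CG$ on $[0,\ot]$ and $\dot G\le c|\tau(t)-\tau_0|G$ afterwards. Lemma~\ref{initial} gives $G(0)\le CV(0)$, so Gronwall's lemma proves the bound on $G$.

It remains to bound the plant. For $t\ge\tau_0$, \eqref{modes} and \eqref{P} give
\[
u_n(t)=P_n(t-\tau_0)+b_n\int_{t-\tau_0}^te^{-\mu_n(t-s)}d(s)\,ds .
\]
By \eqref{int}, the last term is bounded by $(C/n)\sup_{[t-\tau_0,t]}|d|$. Therefore
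\[
\|u(t)\|\le C\|W_x(t-\tau_0)\|+C\sup_{[t-\tau_0,t]}|d| .
\]
For $t\le\tau_0$, \eqref{modes} gives in the same way $\|u(t)\|\le C\|u_0\|+C\sup_{[0,t]}|\hat v(0,\cdot)+d|$. In both cases, \eqref{e1} and \eqref{e3} yield $\|u(t)\|^2\le Ce^{-\pi^2t}G(t)$.
\end{proof}

This already controls the first three terms of $V_1$. For the fourth, we apply the same energy inequality to $W_t$ with its jumps removed.

\begin{Proposition}\label{second}
The function $\dot U-S$ is locally $H^1$ on $[-\tau_0,\infty)$. With $G_1(t)=V_1(0)+G(t)$,
\[
\|\hat v_x-\sigma\|_{H^1}^2\le Ce^{-\pi^2t}G_1(t),\qquad \TV(\hat v_x)^2\le C(1+N(t))^2e^{-\pi^2t}G_1(t).
\]
\end{Proposition}

\begin{proof}
Let $\dot d$ denote the derivative of $d$ between jumps. By \eqref{d} and \eqref{e2}, $\int_0^te^{\pi^2s}\dot d^{\,2}ds\le CG(t)$. The choice of $\xi_0$ puts $Y^0=TR+(d(0)-\xi_0)f$ in $H_0^1$, and Lemma~\ref{initial} gives $\xi_0^2+\|Y^0_x\|^2\le CV_1(0)$. Let $Y$ be the solution in Lemma~\ref{energy} with initial value $Y^0$ and $a=\dot d$. Then
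\begin{equation}\label{eY}
e^{\pi^2t}\|Y_x(t)\|^2+\int_0^te^{\pi^2s}\|Y_t(s)\|^2ds\le CG_1(t).
\end{equation}

Consider $z=\dot W_n=-n^2\pi^2W_n+f_nd$. It starts at $Y_n^0+\xi_0f_n$, because $W^0_{xx}=TR$ by \eqref{inter}. It solves $\dot z=-n^2\pi^2z+f_n\dot d$ between jumps, and it jumps by $\xi_jf_n$ at $t_j$ for $j\ge1$. Hence
\[
\dot W_n(t)=Y_n(t)+f_n\sum_{t_j\le t}\xi_je^{-n^2\pi^2(t-t_j)},\qquad\text{so}\qquad \dot U-S=\langle K,Y\rangle\quad(t\ge0).
\]
For $t<0$ we have $S=0$. The two pieces of $\dot U-S$ match at $t=0$, since
\[
\langle K,Y^0\rangle=(T^{-1}Y^0)(1)=R(1)=\dot U(0^-).
\]
Thus $\dot U-S$ is locally $H^1$. As $\hat v_x-\sigma=\tau_0(\dot U-S)(t+\tau_0(x-1))$, the first bound follows from \eqref{eY} and $\|\hat v_0\|_{H^2}^2\le V_1(0)$.

The variation of $\ell$ on $[s,\infty)$ is at most $Ce^{-\pi^2s}$ for every real $s$. For $t_j\le t$, \eqref{e3} and the bound on $\xi_0$ give $\xi_j^2\le Ce^{-\pi^2t_j}G_1(t)$. So each of the $1+N(t)$ terms of $\sigma(\cdot,t)$ has variation at most $Ce^{-\pi^2t/2}G_1(t)^{1/2}$. The same holds for $\hat v_x-\sigma$ by the first bound, and the second bound follows.
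\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The two propositions give, on every path,
\begin{equation}\label{path}
V_\sigma(t)+\frac{\TV(\hat v_x)^2}{(1+N(t))^2}\le CV_1(0)\exp\Bigl(-\pi^2t+c\int_0^t|\tau(s)-\tau_0|\,ds\Bigr).
\end{equation}

(a) At $t=0$, \eqref{A} says that $|\tau_i-\tau_0|\le\sqrt\varepsilon=\beta/c$ for every $i$. The exponent in \eqref{path} is then at most $-\beta t$. Take expectations and use $\E_i(1+N(t))^2\le2(1+q^\star t)^2$.

(b) By right continuity, a mode $\tau_j$ with $P_{ij}(0,\cdot)\equiv0$ is almost surely never visited. For any other mode, $|\tau_j-\tau_0|^2P_{ij}(0,t)\le m\varepsilon$ for all $t$, so $|\tau_j-\tau_0|^2\le\varepsilon$. Conclude as in (a).

(c) Take logarithms in \eqref{path}, then expectations, and use $\E_i|\tau(s)-\tau_0|\le\sqrt\varepsilon$.
\end{proof}

\begin{Remark}
Estimate \eqref{path} also allows modes far from $\tau_0$, provided they are left quickly. Suppose that, for all $i$ and all integers $k\ge0$,
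\[
\E\Bigl[\int_k^{k+1}|\tau(s)-\tau_0|^2ds\Bigm|\tau(k)=\tau_i\Bigr]\le e^{-2c\ot}\varepsilon .
\]
The variable $X_k=\int_k^{k+1}|\tau(s)-\tau_0|\,ds$ lies in $[0,\ot]$, so $e^{cX_k}\le1+ce^{c\ot}X_k$. Hence $\E[e^{cX_k}\mid\tau(k)]\le1+\beta\le e^\beta$. The Markov property and \eqref{path} give $\E_iV_\sigma(t)\le CV_1(0)e^{-\beta t}$.
\end{Remark}

\section{Counterexamples}\label{s5}

Both examples have two modes, $\tau_1=\tau_0$ and $\tau_2=\tau_0+h$ with $h>0$. The chain starts at $\tau_1$ and has constant positive rates $q_{12}=\eta$ and $q_{21}=\nu$.

The initial data are smooth and do not depend on $h,\eta,\nu$. Take $\hat v_0=0$ and $\tilde{\bm v}_0=\bm 0$, so that the input vanishes at all negative times. Choose a set $\mathcal N$ of three indices with $p_{1n}\ne0$ and $\mu_n>0$. By partial fractions, there is a combination $u_0$ of the functions $\sin(n\pi x)$, $n\in\mathcal N$, such that
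\begin{equation}\label{F}
F(t)=\sum_np_{1n}e^{-\mu_n(\tau_0+t)}u_n(0)\quad\text{has Laplace transform}\quad\prod_{n\in\mathcal N}\frac1{z+\mu_n}.
\end{equation}
Then $F\not\equiv0$ and $F(0)=\dot F(0)=0$. Since $\langle p(1,\cdot),P^0\rangle=F(0)$ and $\langle p(1,\cdot),R\rangle=\dot F(0)$, the data are compatible and also satisfy $\xi_0=0$.

\begin{Proposition}\label{cex1}
For all $\lambda,\tau_0,h,\eta,\nu>0$ and every $t>\tau_0$, these data give $V_1(t)=\infty$ with positive probability. This remains true if $\hat v_{xx}$ is interpreted as an almost-everywhere derivative.
\end{Proposition}

Condition \eqref{A} holds here for both initial modes as soon as $h^2\le\varepsilon$. So \cite[Theorem~2]{GQD} fails under either reading, however small its threshold is.

\begin{proof}
Before the first jump, $d=0$. By \eqref{target}, the input up to $t_1$ is therefore the deterministic function
\[
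\bar U(s)=2\sum_nK_nW_n^0e^{-n^2\pi^2s}\quad(s\ge0),\qquad \bar U(s)=0\quad(s<0).
\]
It is analytic for $s>0$ and tends to zero. It is not identically zero, since \eqref{law} would then give $F\equiv0$.

By \eqref{d}, $\xi_1=\bar U(t_1-\tau_2)-\bar U(t_1-\tau_0)$. As a function of $t_1$, this is analytic on $(\tau_0,\tau_2)$ and on $(\tau_2,\infty)$. It does not vanish identically on the first interval, where it equals $-\bar U(t_1-\tau_0)$. It does not vanish identically on the second either, because $\bar U$ is not periodic. So it has only countably many zeros in $(\tau_0,\infty)$. Since $t_1$ is exponentially distributed, the event
\[
\max(\tau_0,t-\tau_0)<t_1<t,\qquad \xi_1\ne0
\]
has positive probability. On this event, Proposition~\ref{second} shows that $\dot U$ jumps by $\kappa(\tau_0)\xi_1\ne0$ at $t_1$. Thus $\hat v_x(\cdot,t)$ has an interior jump and is not in $H^1$.

For the last assertion, \eqref{green} gives $n^2\pi^2K_nf_n\to K(1)f(1)=\lambda\kappa(\tau_0)/2\ne0$. Hence, as $s\downarrow0$,
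\[
\dot\ell(s)\sim-\lambda\kappa(\tau_0)\sum_ne^{-n^2\pi^2s}\sim-\frac{\lambda\kappa(\tau_0)}{2\sqrt{\pi s}} .
\]
Just after $t_1$, the derivative $\ddot U(s)$ is $\xi_1\dot\ell(s-t_1)$ plus an $L^2$ function, so it is not square integrable.
\end{proof}

The second example shows that the factor $m$ in Theorem~\ref{main}(b) cannot be replaced by a function of $\lambda,q^\star,\tau_0,\ut,\ot,r$, even for a weaker norm.

\begin{Proposition}\label{cex2}
Let $\lambda>\pi^2$ and $\tau_0>0$. There is $h>0$ such that, for all $\varepsilon,q^\star>0$, some rates $\eta,\nu\in(0,q^\star]$ satisfy \eqref{A} for $i=1$, while the data above give
\[
\sup_{t\ge0}\E_1\bigl(\|u(t)\|^2+\|\hat v(t)\|^2\bigr)=\infty .
\]
\end{Proposition}

\begin{proof}
Define
\[
H(z)=1-\int_0^{\tau_0}\kappa(s)e^{-zs}ds-e^{-z\tau_2}\sum_n\frac{p_{1n}b_ne^{-\mu_n\tau_0}}{z+\mu_n},
\]
and fix $z_0$ with $\max(0,-\mu_2)<z_0<-\mu_1$. Since $\kappa<0$, we can fix $h$ so large that $H(z_0)>0$. Since $p_{11}b_1<0$, we have $H(z)\to-\infty$ as $z\uparrow-\mu_1$. Hence $H(z_*)=0$ for some $z_*\in(z_0,-\mu_1)$.

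Take $\nu=\min(q^\star,z_*)$ and $\eta=\nu\min(1,\varepsilon/h^2)$. Then $P_{12}(0,t)\le\eta/(\eta+\nu)\le\varepsilon/h^2$, so \eqref{A} holds for $i=1$.

Let $(u^*,\hat v^*,U^*)$ be the solution with the same data and the constant delay $\tau_2$. Both delayed inputs vanish before time $\tau_0$. So the random solution agrees with this one up to time $t$ on the event $\{t_1<\tau_0,\ t_2>t\}$. That event has probability at least $(1-e^{-\eta\tau_0})e^{-\nu t}$. If the supremum were finite, we would therefore have
\[
\|u^*(t)\|^2+\|\hat v^*(t)\|^2=O(e^{\nu t}).
\]
Since $z_*>\nu/2$, the Laplace transforms $\mathcal Lu_n^*$ and $\mathcal LU^*$ would converge absolutely at $z_*$. At that point, \eqref{modes} gives $(z_*+\mu_n)\mathcal Lu_n^*=u_n(0)+b_ne^{-z_*\tau_2}\mathcal LU^*$. Substituting into the transform of \eqref{law} and using \eqref{F}, we find
\[
0=H(z_*)\,\mathcal LU^*(z_*)=\prod_{n\in\mathcal N}\frac1{z_*+\mu_n}>0,
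\]
a contradiction.
\end{proof}

\begin{Remark}
The two failures can be located in the argument of \cite{GQD}. The formula for $\dot U$ in its Appendix~C contains a nonzero multiple of $u(1,t)$, which jumps with the delay, and this formula is then differentiated again. Also, its Lemma~3 bounds $k(0,0)=\sum_np_{1n}b_n$, a series whose terms tend to $-\lambda$. These points correspond to Proposition~\ref{cex1}. The proof of its Proposition~2 averages the product of $|\tau(t)-\tau_0|^2$ and the Lyapunov functional as if the factors were independent. Proposition~\ref{cex2} exploits their dependence.
\end{Remark}

\section{Conclusion}\label{s6}
In terms of the transformed prediction, the closed loop is a heat equation forced by the delay error. For compatible data, its energy inequality gives well-posedness and the pathwise bound \eqref{path}, from which the corrected form of \cite[Theorem~2]{GQD} follows. Jumps of the delay can put corners in the input, so the second derivative of the actuator state has to be measured differently, for instance as a measure or after the jump response is removed. We have not tried to optimize the threshold or the decay rate.

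\end{document}
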